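# Bayes-Competitive Linear Discriminant Analysis with a Nearly Optimal Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the design of linear features that minimize the Bayes classification error. For Gaussian classes with a common covariance, we give a polynomial-time algorithm whose error is within $\varepsilon$ of that of the best $d$-dimensional projection, using $O(d\,\varepsilon^{-1}\log^4(d/\varepsilon))$ features. This number is independent of the number of classes, the ambient dimension, the priors and the class separation. Under the Small-Set Expansion Hypothesis, $d\,\varepsilon^{-1+\gamma}$ features do not suffice for an efficient algorithm, for any $\gamma>0$. In contrast, Fisher's criterion and exact maximization of Shannon mutual information fail with any number of features that depends only on $d$ and $\varepsilon$. A related guarantee is proved for classes that are Gaussian mixtures.

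## 1. Introduction

Supervised linear dimensionality reduction replaces a high-dimensional signal by a few linear features from which its label can still be predicted. The natural measure of success is the Bayes error of these features. It is a nonconvex function of the projection and has no closed form, so design methods usually optimize something else.

Linear Discriminant Analysis (LDA) (Fisher, 1936) optimizes a ratio of scatter matrices. For $M$ Gaussian classes with a common covariance, its $M-1$ features are sufficient. When fewer are wanted, the Bayes-optimal projection is difficult to find even in this model. Schervish (1984) treated three classes. Hamsici & Martinez (2008) find the best single feature by solving a convex problem for each ordering of the projected means, and add further features greedily.

Information-theoretic methods maximize the mutual information (MI) between the features and the label (Torkkola, 2003; Nenadic, 2007). Chen et al. (2012) showed how to run gradient ascent on the exact Shannon MI, and justified this criterion by the bounds it places on the Bayes error. This leaves the underlying question unanswered: can one efficiently find a small set of features that provably classifies about as well as the best $d$ features?

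We answer this question for the model of LDA, and nearly determine how many features are needed. Up to logarithmic factors, $d/\varepsilon$ features suffice for excess error $\varepsilon$ (Section 2). Under a standard complexity hypothesis, $d/\varepsilon^{1-o(1)}$ are necessary (Section 3). To our knowledge, no earlier polynomial-time method had such a guarantee with a number of features depending only on $d$ and $\varepsilon$. Section 4 treats mixture classes, and Section 5 shows that neither LDA nor MI could have served as the criterion.

## 2. Main Result

Let the label $C$ equal $m\in\{1,\dots,M\}$ with known probability $w_m>0$, and let
$$X=\mu_C+Z,\qquad Z\sim\mathcal N(0,I_p),\tag{1}$$
with known means and $Z$ independent of $C$. Any common positive definite covariance reduces to (1) by whitening. Isotropic Gaussian noise added after an orthonormal projection can be absorbed into that covariance.

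A set of linear features matters only through its span $V\subseteq\mathbb R^p$. Let $\Pi_V$ be the orthogonal projector onto $V$, and let $P_e(V)$ be the Bayes error given $\Pi_VX$. Put
$$P_d^\star=\min_{\dim W=d}P_e(W).$$
Logarithms are natural, $\varphi$ is the standard normal density in the relevant dimension, and $\lesssim$ hides an absolute constant. Running times count real arithmetic operations and Gaussian draws.

**Theorem 1.** *Let $1\le d\le p$, $0<\varepsilon\le1$, $0<\delta\le1/4$ and $\Lambda=\log(d/\delta)$. A randomized algorithm, running in time polynomial in the size of the model and in $1/\delta$, returns a subspace $V$ with*
$$\dim V\lesssim d\Lambda^4\Big(\frac1\varepsilon+\log\frac1\delta\Big),\qquad \mathbb E\,P_e(V)\le(1+\varepsilon)P_d^\star+\delta .$$

Taking $\delta$ proportional to $\varepsilon$ gives the additive guarantee in the abstract.

The algorithm has two stages. The first uses $2d$ features to shorten the list of plausible labels to length $e^{O(d\Lambda)}$, which removes the dependence on $M$. The second adds one feature at a time. A single feature may barely change the Bayes error, so we measure its progress by a smoothed cost of guessing the label.

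We write $|v|_Q^2=v^\top Qv$ and
$$\mathcal Q(V)=\{Q\succeq0:\operatorname{tr}Q=1,\ Q\Pi_V=0\}.$$
Let $K$ be the least power of two that is at least $\delta^{-6}(768d/\delta^2)^d$, and let $B=\log(\delta^{-1}\log K)$. Then $\log K\lesssim d\Lambda$ and $1\le B\lesssim\Lambda$.

### The first stage

Define
$$t_m(Q)=\Big(\sum_n w_n\big(1+|\mu_m-\mu_n|_Q^2\big)^{-d}\Big)^{-1/d},\qquad J(Q)=\sum_m w_m\log t_m(Q).$$
Each $t_m$ is a power mean, with negative exponent, of positive affine functions. Hence $t_m$ and $J$ are concave. Use the ellipsoid method to find $Q_0$ maximizing $J$ over $\mathcal Q(\{0\})$ to within $\delta$. Let $V_0$ be the span of $2d$ independent vectors $g_i\sim\mathcal N(0,Q_0)$, and retain the classes
$$\mathcal R=\{m: w_m\,t_m(Q_0)^d\ge\delta(\delta/12)^d\}.$$

For a subspace $V$, let $\pi^V=(\Pr(C=m\mid\Pi_VX))_{m\in\mathcal R}$. Its entries sum to at most one. With the entries sorted in decreasing order, put
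$$e(V)=\mathbb E\sum_{k\ge2}\pi^V_{(k)},\qquad \operatorname{tail}(V)=\mathbb E\sum_{k>K}\pi^V_{(k)}.$$
Both are expectations of concave functions of the posterior, so neither increases when $V$ is enlarged.

**Lemma 1.** *For every $V$ and every $d$-dimensional $W$,*
$$P_e(V)\le\Pr(C\notin\mathcal R)+e(V),\qquad \Pr(C\notin\mathcal R)+e(W)\le P_e(W)+4\delta.\tag{2}$$
*Moreover, $\mathbb E\operatorname{tail}(V_0)\le3\delta$.*

*Proof.* The first inequality follows by predicting the most probable retained class. For the second, it suffices to show that any rule $\hat C$ based on $\Pi_WX$ has $\Pr(\hat C=C\notin\mathcal R)\le4\delta$. Put $Q=\Pi_W/d$. Every class outside $\mathcal R$ belongs to
$$A_1=\{m:t_m(Q)\ge(2/\delta)\,t_m(Q_0)\}\quad\text{or}\quad A_2=\{m:w_mt_m(Q)^d\le\delta6^{-d}\}.$$
By concavity of $t_m$,
$$\delta\ge J((1-\delta)Q_0+\delta Q)-J(Q_0)\ge\log(1-\delta)+\Pr(C\in A_1)\log3.$$
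Thus $\Pr(C\in A_1)\le3\delta$.

Next let $\nu_m=\Pi_W\mu_m$ and $\kappa(v)=(1+|v|^2/d)^{-d}$. For $y\in W$,
$$1+\frac{|y-\nu_n|^2}{d}\le4\Big(1+\frac{|\nu_m-\nu_n|^2}{d}\Big)\Big(1+\frac{|y-\nu_m|^2}{2d}\Big),$$
so $\kappa(\nu_m-\nu_n)\le4^de^{|y-\nu_m|^2/2}\kappa(y-\nu_n)$. For $m\in A_2$ we have $w_m\le\delta6^{-d}\sum_nw_n\kappa(\nu_m-\nu_n)$. Therefore
$$\max_{m\in A_2}w_m\varphi(y-\nu_m)\le\delta(2/3)^d(2\pi)^{-d/2}\sum_nw_n\kappa(y-\nu_n).$$
The AM–GM inequality gives $\kappa(y)\le\prod_i(1+y_i^2)^{-1}$, so $\int_W\kappa\le\pi^d$. Integrating yields $\Pr(\hat C=C\in A_2)\le\delta(\sqrt{2\pi}/3)^d\le\delta$. This proves (2).

For the last claim, condition on $C=m\in\mathcal R$ and put $z=\Pi_{V_0}Z$. Since $|a+z|^2\ge|a|^2/2-|z|^2$,
$$\frac1{\pi_m^{V_0}}\le e^{|z|^2}\sum_n\frac{w_n}{w_m}\exp\Big(-\tfrac14|\Pi_{V_0}(\mu_m-\mu_n)|^2\Big).\tag{3}$$
Let
$$S_m=\sum_n\frac{w_n}{w_m}\exp\Big(-\frac{\delta}{8d}\sum_i\big(g_i^\top(\mu_m-\mu_n)\big)^2\Big).$$
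Then
$$\mathbb ES_m=\sum_n\frac{w_n}{w_m}\Big(1+\frac{\delta}{4d}|\mu_m-\mu_n|_{Q_0}^2\Big)^{-d}\le\frac{(4d/\delta)^d}{w_mt_m(Q_0)^d}\le\frac{(48d/\delta^2)^d}{\delta}.$$
By Markov's inequality, each of the following fails with probability at most $\delta$:
$$\sum_i|g_i|^2\le2d/\delta,\qquad S_m\le\delta^{-2}(48d/\delta^2)^d,\qquad e^{|z|^2/4}\le2^d/\delta.$$
The first implies $\Pi_{V_0}\succeq\frac{\delta}{2d}\sum_ig_ig_i^\top$, so the sum in (3) is at most $S_m$. If all three hold, then $\pi_m^{V_0}\ge1/K$, and $m$ has rank at most $K$. □

### The second stage

For $b>0$ and $s\ge0$ define
$$g(b,s)=\min\{1,\sqrt s,s/b,1/b\}=\min\{\tau,\tau^2/b\},\qquad\tau=\min\{1,\sqrt s\}.$$
As a function of $s$ it is nondecreasing, concave and zero at the origin.

Given $\Pi_VX$, write $\pi=\pi^V$ and number the retained classes so that $\pi_1\ge\pi_2\ge\cdots$. Sums below run only over existing classes. For $j<k$ let $b_{jk}=\max\{\delta,\log(\pi_j/\pi_k)\}$. Our design criterion is the concave function
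$$F_V(Q)=\mathbb E\sum_{k=2}^{K}\frac{\pi_k}{k\log k}\sum_{j<k:\ b_{jk}\le B}g\big(b_{jk},|\mu_j-\mu_k|_Q^2\big).\tag{4}$$

We will use the following form of Bayes' rule. If $U\perp V$, $\varphi_m(z)=\varphi(z-\Pi_U\mu_m)$, and $f$ is positively homogeneous of degree one, then
$$\mathbb E\big[f(\pi^{V\oplus U})\mid\Pi_VX\big]=\int_Uf\big((\pi_m\varphi_m(z))_m\big)\,dz.\tag{5}$$
We also need an estimate for two classes.

**Lemma 2.** *For $\ell\ge0$ and $|\Delta|^2=s$, let $\Gamma(\ell,s)=\int(\varphi(z-\Delta)-e^\ell\varphi(z))_+\,dz$. Put $b=\max\{\delta,\ell\}$ and $\tau=\min\{1,\sqrt s\}$.*

*(a) If $b\le B$, then $\Gamma(\ell,s)\le\delta+Bg(b,s)$.*

*(b) If $\ell\le\tau$, then $\Gamma(\ell,s)\gtrsim\tau$.*

*Proof.* We have $\Gamma=\mathbb E(1-e^{\ell-L})_+$ with $L\sim\mathcal N(s/2,s)$. This is at most the total variation distance between the two Gaussians, which is at most $\tau$.

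It is also at most $s/\ell$. For $s\le1$, bound the integrand by $(L-\ell)_+\le L^2/(4\ell)$. For $s>1$, bound it by $L_+/\ell$ and use $\mathbb EL_+\le s$. If $\ell<\delta$, then either $\sqrt s\le\delta$ or $s/b\ge\sqrt s$. So in all cases $\Gamma\le\delta+\min\{\tau,s/b\}$, which implies (a).

For (b), the event $L\ge2\tau$ has probability bounded below by an absolute constant. On it, the integrand is at least $1-e^{-\tau}\ge\tau/2$. □

The next lemma shows that the criterion detects any improvement achievable with $d$ further features.

**Lemma 3.** *If $U\perp V$ and $\dim U\le d$, then*
$$e(V)-e(V\oplus U)\le\operatorname{tail}(V)+11\delta+O(d\Lambda^2)\,F_V(\Pi_U/d).$$

*Proof.* By (5), the left side is the expectation of $\int\max_k\pi_k\varphi_k-\pi_1$. Fix $\pi$, put $s_{jk}=|\Pi_U(\mu_j-\mu_k)|^2$, and let $n_0\le K$ be the least power of two that is at least $\delta^{-4}$. We bound the maximum by the sum of the maxima over three kinds of ranges of $k$.

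The ranks above $K$ contribute at most $\sum_{k>K}\pi_k$.

For the ranks up to $n_0$, set $a_{jk}=\Gamma(\log(\pi_j/\pi_k),s_{jk})$. Telescoping and averaging over $j$ gives
$$\int\max_{k\le n_0}\pi_k\varphi_k-\pi_1=\sum_{k=2}^{n_0}\int\Big(\pi_k\varphi_k-\max_{j<k}\pi_j\varphi_j\Big)_+\le\sum_{k=2}^{n_0}\frac{2\pi_k}{k}\sum_{j<k}a_{jk}.$$

Finally consider a block $n<k\le2n$, where $n\in\{n_0,2n_0,\dots,K/2\}$. Fix $j\le n$ and call $k$ *near* if $s_{jk}\le\frac12\log n$. We have $\pi_k\le1/n$ and $\int\varphi_k^2/\varphi_j=e^{s_{jk}}$. By Cauchy–Schwarz,
$$\int\max_{k\text{ near}}\pi_k\varphi_k\le\Big(\sum_{k\text{ near}}\pi_k^2e^{s_{jk}}\Big)^{1/2}\le n^{-1/4}.$$
Every other $k$ in the block contributes at most $\pi_k$. Set $a_{jk}=\min\{1,4s_{jk}/\log k\}$, which equals one for such $k$ because $k\le n^2$. Averaging over $j\le n$ bounds the contribution of the block by
$$n^{-1/4}+\sum_{n<k\le2n}\frac{2\pi_k}k\sum_{j<k}a_{jk}.$$

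The terms $n^{-1/4}$ sum to at most $7\delta$. Hence
$$\int\max_k\pi_k\varphi_k-\pi_1\le\sum_{k>K}\pi_k+7\delta+\sum_{k=2}^K\frac{2\pi_k}k\sum_{j<k}a_{jk},\tag{6}$$
with all $a_{jk}\le1$. Pairs with $b_{jk}>B$ have $\pi_k\le e^{-B}\pi_j$, so they contribute at most $2e^{-B}\log K=2\delta$. For the remaining pairs we claim
$$a_{jk}\le\delta+O(d\Lambda^2)\,\frac{g(b_{jk},s_{jk}/d)}{\log k}.\tag{7}$$
For $k\le n_0$ this follows from Lemma 2(a), from $g(b,s)\le d\,g(b,s/d)$, and from $\log k\lesssim\Lambda$. For $n_0<k\le K$ it follows from
$$a_{jk}\le\frac{\max\{4d,\log K\}}{\log k}\min\{1,s_{jk}/d\},\qquad\min\{1,s_{jk}/d\}\le Bg(b_{jk},s_{jk}/d).$$
The terms $\delta$ in (7) contribute at most $2\delta$ to (6). Taking expectations finishes the proof. □

We now define the measure of progress. For a nonnegative vector $q$, let
$$\Psi_n(q)=\sum_k\min\Big\{\frac{k-1}{n},1\Big\}\,q_{(k)},$$
where $q_{(1)}\ge q_{(2)}\ge\cdots$. This is the cost of guessing the label when each of the first $n$ wrong guesses costs $1/n$. The decreasing order minimizes the sum among all orders.

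Let $\xi_m$ be independent. Each equals zero with probability $1/2$, and its remaining mass has density $1/(Z_0(x+\delta))$ on $(0,B]$. Here $Z_0=2\log(1+B/\delta)$, so $1\le Z_0\lesssim\Lambda$. Define
$$\Psi(V)=\sum_{i=1}^{\log_2K}\frac1i\,\mathbb E\,\Psi_{2^i}\big((\pi_m^Ve^{-\xi_m})_m\big).$$
The random discounts create near-ties, which even a weak feature helps to resolve. They are used only in the analysis.

**Lemma 4.** *We have $0\le\Psi(V)\lesssim\Lambda\,e(V)$. For every unit vector $u\perp V$,*
$$F_V(uu^\top)\lesssim\Lambda\big(\Psi(V)-\Psi(V\oplus\mathbb Ru)\big).$$

*Proof.* Put $q_m=\pi_me^{-\xi_m}$. The first claim holds because $\Psi_n(q)\le\sum_{k\ge2}\pi_k$ and $\sum_{i\le\log_2K}1/i\lesssim\Lambda$.

For the second, fix $\pi$ and $\xi$, and take $U=\mathbb Ru$ in (5). Let $A$ index the $n$ largest entries of $q$, with ties going to the smaller index. If there are fewer than $n$ entries, $A$ contains them all. For any nonnegative $q'$, guessing the members of $A$ first, in decreasing order of $q'$, shows that
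$$\Psi_n(q')\le\frac1n\sum_{\{j,k\}\subseteq A}\min\{q'_j,q'_k\}+\sum_{k\notin A}q'_k,$$
where the first sum is over pairs of distinct indices. Equality holds for $q'=q$. Consequently,
$$\Psi_n(q)-\int\Psi_n\big((q_m\varphi_m)_m\big)\ge\frac1n\sum_{\{j,k\}\subseteq A}\Big[\min\{q_j,q_k\}-\int\min\{q_j\varphi_j,q_k\varphi_k\}\Big].\tag{8}$$
Every bracket is nonnegative.

Fix $j<k\le n$ with $b_{jk}\le B$. Write $\ell=\log(\pi_j/\pi_k)$, $s=(u^\top(\mu_j-\mu_k))^2$ and $\tau=\min\{1,\sqrt s\}$. Consider the event
$$\xi_k=0,\qquad\ell-\tau\le\xi_j\le\ell.$$
Its probability is at least $1/4$ if $\ell\le\tau$, and at least $\tau/(2Z_0(\ell+\delta))$ otherwise. So it is always at least $\min\{1,\tau/b_{jk}\}/(4Z_0)$.

On this event, $\pi_k=q_k\le q_j\le e^\tau q_k$, while $q_l\le\pi_l\le q_k$ for every $l>k$. Thus $j,k\in A$, and their bracket is $\gtrsim\pi_k\tau$ by Lemma 2(b). The expected contribution of this pair to (8) is therefore $\gtrsim\pi_kg(b_{jk},s)/(n\Lambda)$.

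Now sum over $n=2^i$ with weights $1/i$. For $2\le k\le K$, the term $i=\lceil\log_2k\rceil$ alone has $1/(i2^i)\gtrsim1/(k\log k)$. Averaging over $\pi$ and using (5) gives the claim. □

**Lemma 5.** *Let $F(Q)=\sum_{m<n}\mathbb E[\alpha_{mn}\,g(\beta_{mn},|\mu_m-\mu_n|_Q^2)]$, where the random coefficients $\alpha_{mn}\in[0,1]$ and $\beta_{mn}>0$ can be sampled efficiently. Given $V\ne\mathbb R^p$ and $\zeta>0$, one can find, in time polynomial in the model size and $1/\zeta$, a random unit vector $u\perp V$ with*
$$24\,\mathbb EF(uu^\top)\ge\max_{\mathcal Q(V)}F-\zeta.$$

*Proof.* The function $\tau\mapsto\min\{\tau,\tau^2/b\}$ is $2$-Lipschitz and bounded by one on $[0,1]$. Apply Hoeffding's inequality to each pair on a grid of values of $\tau$. With $\operatorname{poly}(M/\zeta)$ samples, the empirical version $\hat F$ satisfies $\mathbb E\sup_Q|\hat F-F|\le\zeta/3$.

Maximizing $\hat F$ over $\mathcal Q(V)$ is a semidefinite program. Solve it to within $\zeta/3$, obtaining $Q$ with $\mathbb EF(Q)\ge\max F-\zeta$.

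Write the spectral decomposition $Q=\sum_i\lambda_iv_iv_i^\top$, and take $u=\sum_i\pm\sqrt{\lambda_i}\,v_i$ with independent uniform signs. Then $|u|=1$ and $u\perp V$. For any $\Delta$, the variable $(u^\top\Delta)^2$ has mean $s=|\Delta|_Q^2$ and second moment at most $3s^2$. By the Paley–Zygmund inequality it is at least $s/2$ with probability at least $1/12$. Finally, $g(b,s/2)\ge g(b,s)/2$. □

*Proof of Theorem 1.* The function $F_{V_t}$ has the form required by Lemma 5, since we can simulate $X$ and compute its posterior. Apply that lemma with $\zeta=\delta/(d\Lambda^2)$ and put $V_{t+1}=V_t\oplus\mathbb Ru$. If $V_t=\mathbb R^p$, put $V_{t+1}=V_t$.

Let $W$ attain $P_d^\star$, and let $U$ be the orthogonal complement of $V_t$ in $V_t+W$. Then $\dim U\le d$ and $e(V_t\oplus U)\le e(W)$. If $V_t\neq\mathbb R^p$, monotonicity gives $F_{V_t}(\Pi_U/d)\le\max_{\mathcal Q(V_t)}F_{V_t}$. Otherwise $e(V_t)\le e(W)$.

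Write $e_t=\mathbb Ee(V_t)$ and $\psi_t=\mathbb E\Psi(V_t)$. Lemmas 1, 3, 4 and 5 give
$$e_t\le a+O(d\Lambda^3)(\psi_t-\psi_{t+1}),\qquad a=e(W)+O(\delta).$$
Sum this over $T$ consecutive steps. Since $e_t$ is nonincreasing and $0\le\psi_t\lesssim\Lambda e_t$,
$$e_{t+T}\le a+\frac{T_0}{T}\,e_t,\qquad T_0=O(d\Lambda^4).\tag{9}$$
Apply (9) $\lceil\log_2(1/\delta)\rceil$ times with $T=\lceil2T_0\rceil$. This gives $e_t\le2a+\delta$. One more application, with $T=\lceil2T_0/\varepsilon\rceil$, gives $e_t\le(1+\varepsilon)e(W)+O(\delta)$. By (2),
$$\mathbb EP_e(V_t)\le(1+\varepsilon)\big(\Pr(C\notin\mathcal R)+e(W)\big)+O(\delta)\le(1+\varepsilon)P_d^\star+O(\delta).$$
Dividing $\delta$ by an absolute constant completes the proof. □

In summary, the algorithm is as follows.

1. Maximize $J$, determine $\mathcal R$, and draw $2d$ features from $\mathcal N(0,Q_0)$.
2. Simulate the current features, and form the empirical version of (4) from their posteriors.
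3. Solve the resulting semidefinite program, and round it with random signs to obtain one new feature.
4. Repeat steps 2 and 3 until the number of features in Theorem 1 is reached.

## 3. Theoretical Analysis

We now show that the factor $1/\varepsilon$ cannot be substantially reduced. For a weighted graph, let $G$ be the random walk operator and $\nu$ its stationary law, with inner products taken in $L^2(\nu)$. The expansion of a set $A$ is $1-\langle1_A,G1_A\rangle/\nu(A)$.

The Small-Set Expansion (SSE) Hypothesis (Raghavendra & Steurer, 2010) asserts that for every $\eta>0$ there is $\beta>0$ for which the following cases are NP-hard to distinguish: some set of measure $\beta$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. We use a known consequence.

**Theorem 2.** *(Raghavendra et al., 2012) Assume the SSE Hypothesis. There is an absolute $\kappa_0>0$ such that, for every integer $q\ge2$, it is NP-hard to distinguish the following cases.*

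- *Yes: some $S$ has $\nu(S)=1/q$ and $\langle1_S,G1_S\rangle\ge\nu(S)/2$.*
- *No: every $A$ satisfies $\langle1_A,G1_A\rangle\le\nu(A)^{1+\kappa_0}+q^{-2}$.*

This is their Theorem 3.5, with the noise parameter fixed at a small constant and additive error $q^{-2}$. We have replaced the Gaussian noise stability in their No case by its hypercontractive upper bound, which is $\nu(A)^{2/(1+\varrho)}$ at correlation $\varrho<1$.

**Theorem 3.** *Assume the SSE Hypothesis. For every $\gamma\in(0,1)$ and all sufficiently small $\varepsilon>0$, given a model (1) and $d$, it is NP-hard to distinguish*
$$P_d^\star\le1-3\varepsilon\qquad\text{from}\qquad P_D^\star\ge1-\varepsilon,\quad D=\lfloor d\,\varepsilon^{-1+\gamma}\rfloor.$$
*Hence, unless also $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains expected error $P_d^\star+\varepsilon$ with $D$ features on all instances.*

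*Proof.* Choose an even $k$ with $\gamma(1+\kappa_0)^k\ge2$. Put $\rho=2^{-k}$ and $q=\lfloor\rho/(9\varepsilon)\rfloor$. Implicit constants in this proof may depend on $\gamma$.

Consider the channel that adds $\mathcal N(0,1)$ noise to an input $\pm1$ and erases the result with probability $1-\rho/2$. Fix $R>0$ below its capacity, and put $\theta=R^2/(4(k+2))$. By Shannon's coding theorem, for all large $r$ there is a code $\mathcal C\subseteq\{\pm1\}^r$ with $|\mathcal C|\ge e^{Rr}$ and average error at most $0.1$. Fix such a constant $r$, large enough that $e^{-2\theta^2r}$ and $e^{-Rr/2}$ are at most $q^{-2}$.

*Construction.* Take a graph from Theorem 2 with $n$ vertices, and put $n_u=\lceil qn\,\nu(u)\rceil$. The signal has one offset coordinate, and a coordinate $(u,c,i)$ for each vertex $u$, each $c\le n_u$ and each $i\le r$.

To draw a class, first draw $v\sim\nu$. Independently for each $i\le r$, draw $u_i\sim G^k(v,\cdot)$ and a uniform $c_i\le n_{u_i}$. Call these data the *group*. Then draw a uniform $x\in\mathcal C$. The class is the pair consisting of the group and $x$. Its mean has $x_i$ in coordinate $(u_i,c_i,i)$, ten times the index of the group in the offset coordinate, and zero elsewhere. Set $d=2rn+1$. The instance has polynomial size.

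*Yes case.* Keep the offset and all coordinates with $u\in S$. There are at most $d$ of them. Since $k$ is even, Jensen's inequality for the spectral measure gives $\langle1_S,G^k1_S\rangle\ge\rho/q$. So the vertices $v$ with $G^k1_S(v)\ge\rho/2$ have measure at least $\rho/(2q)$.

The offset identifies the group with probability at least $0.99$. For each such $v$, the symbols of $x$ are observed independently with probability at least $\rho/2$, so the decoder of $\mathcal C$ applies. The accuracy is at least $0.89\rho/(2q)\ge3\varepsilon$.

*No case.* Let $\dim V=D$, and let $f(u)\in[0,1]$ be the average diagonal entry of $\Pi_V$ over the coordinates of $u$. Since $\sum_urn_uf(u)\le D$, we have $\mathbb E_\nu f=O(q^{-\gamma})$. Define
$$A_0=\{f>\theta\},\qquad A_{i+1}=\{G1_{A_i}>\theta\}.$$
By induction, $G^if\le(i+1)\theta+1_{A_i}$. Markov's inequality gives $\nu(A_0)=O(q^{-\gamma})$ and $\nu(A_{i+1})\le\nu(A_i)/\theta$. Applying the No condition to $A_i\cup A_{i+1}$ yields
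$$\theta\,\nu(A_{i+1})\le\langle1_{A_{i+1}},G1_{A_i}\rangle\le\big(2\nu(A_i)/\theta\big)^{1+\kappa_0}+q^{-2}.$$
By the choice of $k$, it follows that $\nu(A_k)=O(q^{-2})$.

For a group, let $L:\mathbb R^r\to V$ be the restriction of $\Pi_V$ to its $r$ coordinates. Given $v$, the trace $\operatorname{tr}L^\top L$ is a sum of $r$ independent variables in $[0,1]$, with total mean $rG^kf(v)$. If $v\notin A_k$, Hoeffding's inequality gives $\operatorname{tr}L^\top L\le(k+2)\theta r=R^2r/4$, except with probability $q^{-2}$.

Reveal the group to the classifier, which can only help. For every $\sigma>0$, minimizing over $x\in\mathbb R^r$ shows that
$$|y-Lx|^2+|x|^2/\sigma\ge y^\top(I+\sigma LL^\top)^{-1}y.$$
The conditional accuracy is therefore
$$\frac1{|\mathcal C|}\int_V\max_{x\in\mathcal C}\varphi(y-Lx)\,dy\le e^{-Rr+r/(2\sigma)}\det(I+\sigma LL^\top)^{1/2}\le\exp\Big(-Rr+\frac r{2\sigma}+\frac\sigma2\operatorname{tr}L^\top L\Big).$$
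When the trace bound holds, the choice $\sigma=2/R$ makes this at most $e^{-Rr/2}\le q^{-2}$. The overall accuracy is $O(q^{-2})$, which is at most $\varepsilon$ for small $\varepsilon$.

An algorithm as in the last assertion would have expected accuracy at least $2\varepsilon$ in the Yes case and at most $\varepsilon$ in the No case. Repeated runs and simulation would distinguish the two. □

## 4. Mixture of GMMs Signal Model

Chen et al. (2012) model each class by a Gaussian mixture model (GMM). We treat the case where all components share a covariance. After whitening, $X=\mu_S+Z$, where the component $S$ takes $N\ge2$ values, the pair $(C,S)$ has an arbitrary joint law, and $Z$ is independent of both. This includes any labelled data set observed in Gaussian noise. Lemma 5 gives a guarantee here as well, at a cost polylogarithmic in $N$.

**Theorem 4.** *For $0<\varepsilon\le1$, a randomized algorithm, polynomial in the model size and $1/\varepsilon$, returns $V$ with*
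$$\dim V\lesssim\varepsilon^{-1}\big(d+\log(N/\varepsilon)\big)\log N$$
*such that every $d$-dimensional $W$ satisfies*
$$\mathbb E\,I(C;\Pi_VX)\ge I(C;\Pi_WX)-\varepsilon,\qquad\mathbb E\,P_e(V)\le P_e(W)+\sqrt\varepsilon.$$
*The algorithm does not use the labels.*

*Proof.* Write $Y=\Pi_VX$, and let $S'$ be a fresh draw from the posterior of $S$ given $Y$. Put
$$H_V(Q)=\mathbb E\min\{1,|\mu_S-\mu_{S'}|_Q^2\}.$$
Since $\min\{1,s\}=g(1,s)$, Lemma 5 applies to $H_V$. Starting from $V=\{0\}$, use it to add $T$ features, stopping early if $V=\mathbb R^p$.

Relative entropy dominates the squared Hellinger distance $\int(\sqrt{f_1}-\sqrt{f_2})^2$. The triangle inequality through the posterior mixture then gives, for a unit $u\perp V$,
$$I(S;u^\top X\mid Y)\ge\tfrac12\mathbb E\big(1-e^{-(u^\top(\mu_S-\mu_{S'}))^2/8}\big)\gtrsim H_V(uu^\top).$$
These increments sum to at most $\log N$. Hence some step $t<T$ has
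$$\mathbb E\max_{\mathcal Q(V_t)}H_{V_t}\le\zeta+O(\log N)/T,\tag{10}$$
where an empty maximum is zero.

Take $V=V_t$, and let $U$ be its orthogonal complement in $V+W$. Put $h=H_V(\Pi_U/d)$, and let $E$ be the indicator of $|\Pi_U(\mu_S-\mu_{S'})|^2>d$. Then $\Pr(E=1)\le h$, so $H(E)\le h\log(8/\varepsilon)+\varepsilon/4$. Given $Y$, the variable $S'$ is independent of $(S,X)$. Therefore
$$I(S;\Pi_UX\mid Y)\le H(E)+I(S;\Pi_UX\mid Y,S',E)\le\frac\varepsilon4+h\Big(\log\frac{8N}\varepsilon+\frac d2\Big).$$
On $E=1$ we bounded the information by $\log N$. On $E=0$ we used the reference law $\mathcal N(\Pi_U\mu_{S'},I)$.

Choose $\zeta=\varepsilon/(4d+4\log(8N/\varepsilon))$ and $T$ of the stated order. By (10) and data processing, $\mathbb E\,I(C;\Pi_UX\mid Y)\le\varepsilon$. The chain rule gives the first conclusion for $V_t$. Pinsker's inequality gives
$$P_e(V)-P_e(V\oplus U)\le\sqrt{I(C;\Pi_UX\mid Y)/2},$$
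and Jensen's inequality gives the second. Both persist when further features are added. □

## 5. Related Methods

It is known that MI and Bayes error can rank two features in opposite orders (see, e.g., Naghibi et al., 2014). The next theorem shows that in model (1) the discrepancy is as large as possible, and that extra features do not repair it.

**Theorem 5.** *For every $\eta\in(0,1/4)$ there is $d$ with the following property. For every $D\ge d$, some model (1) has $P_d^\star\le2\eta$, while the $D$-dimensional LDA subspace and every $D$-dimensional maximizer of $I(C;\Pi_VX)$ have Bayes error at least $1-2\eta$.*

*Proof.* Work in $\mathbb R^d\oplus\mathbb R^D$. A first group has total probability $1-\eta$, spread equally over the standard basis vectors of $\mathbb R^d$ multiplied by $4\sqrt{\log d}$. A second group has total probability $\eta$, spread equally over the means $\{\pm1\}^D$. Keeping the first block and using a union bound gives $P_d^\star\le\eta+d^{-3}$.

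Let $V$ maximize the MI. Let $t$ be the trace of the first diagonal block of $\Pi_V$, and let $Q$ be the second diagonal block. Then $Q\preceq I$ and $\operatorname{tr}(I-Q)=t$. The MI within the first group satisfies $I_1\le at$, where $a=8(\log d)/d$.

The MI within the second group is a function $I_2(Q)$. Its gradient is half the minimum mean-square error (MMSE) matrix of the channel with matrix $Q^{1/2}$ (Palomar & Verdú, 2006). On the segment from $Q$ to $I$, this channel is a degraded version of the one at $I$. Its MMSE matrix therefore dominates the one at $I$, which equals $2c_0I$ for an absolute $c_0>0$. Thus $I_2(Q)\le I_2(I)-c_0t$.

The identity of the group carries at most $\log2$ nats, and keeping the second block achieves MI at least $\eta I_2(I)$. Optimality of $V$ therefore forces $\eta c_0t\le\log2+at$. If $d$ is large enough that $a\le\eta c_0/2$, then $I_1\le\log2$. Fano's inequality now gives
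$$P_e(V)\ge1-\eta-\frac{2\log2}{\log d}.$$

The between-class covariance is block diagonal. Its first block is at most $2aI$ and its second is $\eta I$. For large $d$, LDA selects the second block, where $I_1=0$ and the same bound holds. All requirements on $d$ depend only on $\eta$. □

Several earlier criteria address the tendency of LDA to merge nearby classes. These include weighted pairwise Fisher criteria (Loog et al., 2001), geometric means of divergences (Tao et al., 2009), and semidefinite relaxations of minimum-distance problems (Bian & Tao, 2011; McWhirter et al., 2020). They are the closest relatives of (4), but they do not give a worst-case comparison with $P_d^\star$. In (4), the weight of a pair depends on its posterior ranks and odds under the features already chosen, and Lemmas 3 and 4 rest on this dependence.

Some tools come from other areas. Polynomially decaying kernels like the one in $t_m$ are used in projection theorems for fractal dimension (Falconer & Howroyd, 1997). The bound on $A_1$ in Lemma 1 is the competitive property of logarithmic optimization (Bell & Cover, 1980). The potential $\Psi$ builds on guessing cost (Massey, 1994), and its logarithmic accounting is similar in spirit to Azar & Gamzu (2011). The entropy budget in Theorem 4 is the device behind correlation rounding (Raghavendra & Tan, 2012).

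## 6. Conclusion

For Gaussian classes with a common covariance, the Bayes error of the best $d$-dimensional projection can be matched to within $\varepsilon$ in polynomial time using about $d/\varepsilon$ features, however many classes there are. Under the SSE Hypothesis, this count is optimal up to a factor $\varepsilon^{-o(1)}\log^4(d/\varepsilon)$. We have not optimized the constants or tested the method empirically. It remains open whether the logarithmic dependence on $d$ can be removed, and our results do not cover unequal covariances.
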